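\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.4cm,right=2cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp stepsize conditions for four-operator splitting algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Chen and Tang gave three algorithms for finding a zero of the sum of two maximally monotone operators, a monotone $L$-Lipschitz operator and a $\beta$-cocoercive operator. In this paper, we study how large the stepsize $\gamma$ of these algorithms can be. For the backward-semi-forward-reflected-backward and backward-semi-reflected-forward-backward algorithms, we prove weak convergence if $2\gamma/\beta+6\gamma L+\frac{20(\gamma L)^2}{9(1+\gamma L)}<1$, and we construct cycles if $2\gamma/\beta+6\gamma L+\frac{(\gamma L)^2}{100}\geq1$. Thus both linear terms are optimal, and a quadratic term is unavoidable. For the semi-forward-reflected-Douglas-Rachford algorithm, which has a second stepsize $\lambda$, we obtain an explicit necessary and sufficient condition for convergence whenever $\lambda L\geq1/3$. As an application, we obtain larger stepsizes for inclusions with finitely many maximally monotone operators.

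\section{Introduction}

Splitting algorithms solve a monotone inclusion by treating each operator separately, through its resolvent or through a forward evaluation. The forward evaluations restrict the stepsize, and it is a basic question how much of this restriction is really needed.

Let $\cH$ be a real Hilbert space. Let $A_1,A_2:\cH\to2^{\cH}$ be maximally monotone, let $B:\cH\to\cH$ be monotone and $L$-Lipschitz with $L>0$, and let $C:\cH\to\cH$ be $\beta$-cocoercive. We allow $\beta=\infty$, which means $C=0$. We consider the problem
\begin{equation}\label{problem}
\textrm{find}\quad x\in\cH\quad\textrm{such that}\quad 0\in A_1x+A_2x+Bx+Cx,
\end{equation}
and assume that it has a solution. The case $A_1=0$ was treated with reflected forward steps by Malitsky and Tam \cite{MT} and by Cevher and V\~u \cite{CV}. For $C=0$, Ryu and V\~u \cite{RV} and Rieger and Tam \cite{RT} combined such steps with Douglas-Rachford splitting. Chen and Tang \cite{CT} extended the latter methods to (\ref{problem}). Their backward-semi-forward-reflected-backward (BSFRB) algorithm is
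\begin{equation}\label{alg1}
\left\{\begin{aligned}
&x_{n+1}=J_{\gamma A_1}z_n\\
&y_{n+1}=J_{\gamma A_2}(2x_{n+1}-z_n-2\gamma By_n+\gamma By_{n-1}-\gamma Cy_n)\\
&z_{n+1}=z_n+y_{n+1}-x_{n+1},
\end{aligned}\right.
\end{equation}
their backward-semi-reflected-forward-backward (BSRFB) algorithm is
\begin{equation}\label{alg2}
\left\{\begin{aligned}
&x_{n+1}=J_{\gamma A_1}z_n\\
&y_{n+1}=J_{\gamma A_2}(2x_{n+1}-z_n-\gamma B(2y_n-y_{n-1})-\gamma Cy_n)\\
&z_{n+1}=z_n+y_{n+1}-x_{n+1},
\end{aligned}\right.
\end{equation}
and their semi-forward-reflected-Douglas-Rachford (SFRDR) algorithm is
\begin{equation}\label{alg3}
\left\{\begin{aligned}
&x_{n+1}=J_{\gamma A_2}(x_n-\gamma u_n-\gamma(2Bx_n-Bx_{n-1})-\gamma Cx_n)\\
&y_{n+1}=J_{\lambda A_1}(2x_{n+1}-x_n+\lambda u_n)\\
&u_{n+1}=u_n+\tfrac1\lambda(2x_{n+1}-x_n-y_{n+1}).
\end{aligned}\right.
\end{equation}
Theorems 3.1--3.3 of \cite{CT} give sufficient conditions for the weak convergence of these algorithms. Morin, Banert and Giselsson \cite{MBG} studied (\ref{alg3}) under the name forward-half-reflected-Douglas-Rachford, with a better dependence on $\beta$. Table \ref{table1} lists these conditions.

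Sharp bounds are known for related two-operator methods. Shehu \cite{Shehu} showed that the bound $1/(2L)$ of \cite{MT} cannot be enlarged. For the Chambolle-Pock method in convex optimization, the classical bound on the product of the stepsizes improves by exactly the factor $4/3$ \cite{HMXY,LY,BUG}; the same effect produces the term $3/(4\lambda)$ below.

In this paper, we leave the algorithms and the assumptions unchanged, and we bound the range of convergence from both sides. Define
\begin{equation}\label{Phi}
\Phi(\lambda,L)=\max_{0\leq s\leq2}\varphi(s),\qquad
\varphi(s)=\frac1\lambda\Big(1-\frac{4}{(1+\sqrt{1+4s})^2}\Big)+2L\sqrt{s(2-s)}.
\end{equation}
Our results are the following.

(i) For BSFRB and BSRFB, we identify the boundary of the convergence region up to the coefficient of a term of order $(\gamma L)^2$, and we prove that this term is present (Theorem \ref{thm1}). The guaranteed stepsize is more than $95\%$ of the largest possible one, for all $L$ and $\beta$.

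(ii) For $\lambda L\geq1/3$, SFRDR converges on every problem (\ref{problem}) if and only if $1/\gamma>1/(2\beta)+\Phi(\lambda,L)$ (Theorem \ref{thm2}). For $\lambda L<1/3$, we determine the largest stepsize up to a factor $1.04$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\caption{Stepsize conditions. Each entry is a strict lower bound for $1/\gamma$.}\label{table1}
\begin{tabular}{c|c|c|c}
\hline
Algorithm & Earlier sufficient bound & Sufficient (this paper) & Necessary (this paper)\\
\hline
BSFRB & $\frac2\beta+8L$ \cite{CT} & $\frac2\beta+6L+\frac{20\gamma L^2}{9(1+\gamma L)}$ & $\frac2\beta+6L+\frac{\gamma L^2}{100}$\\
BSRFB & larger than $\frac5\beta+10L$ \cite{CT} & $\frac2\beta+6L+\frac{20\gamma L^2}{9(1+\gamma L)}$ & $\frac2\beta+6L+\frac{\gamma L^2}{100}$\\
\hline
SFRDR & $\frac1\beta+\frac1\lambda+2L$ \cite{CT} & $\frac1{2\beta}+\Phi(\lambda,L)$ & $\frac1{2\beta}+\Phi(\lambda,L)$\\
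 & $\frac1{2\beta}+\frac1\lambda+2L$ \cite{MBG} & if $\lambda L\geq\frac13$ & \\
\hline
\end{tabular}
\end{table}

The proofs use the multipliers of Zames and Falb \cite{ZF} and of Willems and Brockett \cite{WB}, together with a continuation argument in the manner of Megretski and Rantzer \cite{MR}. Such tools were applied to optimization algorithms by Lessard, Recht and Packard \cite{LRP}. We also evaluate $B$ along an auxiliary sequence which the algorithm never visits. This can give new information, because the pairwise inequalities do not characterize the data of monotone Lipschitz operators \cite{RTBG}. Rubbens, Hendrickx and Taylor \cite{RHT} have likewise used additional points to strengthen such inequalities. Cycles supported on roots of unity were used for the heavy-ball method in \cite{GTD}; our nonlinear example couples two rotations of this kind.

Section 2 collects notation and inequalities for sequences. Section 3 contains the convergence theorems and the counterexamples. Section 4 treats finite sums of maximally monotone operators, and Section 5 states what remains open.

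\section{Preliminaries}

We use the terminology of \cite{BC}. In particular, $J_A=(\Id+A)^{-1}$, $N_V$ is the normal cone of $V$, and $\rightharpoonup$ denotes weak convergence. The sum of a maximally monotone operator and an everywhere defined monotone Lipschitz operator is maximally monotone. The graph of a maximally monotone operator is sequentially closed in the weak-strong topology.

\begin{definition}
Fix $L$, $\beta$ and one of the three algorithms. Its stepsizes are \emph{admissible} if, for every solvable problem (\ref{problem}) with these constants and all starting points, the three generated sequences converge weakly and the limit of $\{x_n\}$ solves (\ref{problem}).
\end{definition}

\begin{lemma}[Opial, see \cite{BC}]\label{opial}
Let $Z$ be a nonempty subset of a Hilbert space. If $\{\|w_n-w\|\}$ converges for each $w\in Z$ and all weak sequential cluster points of $\{w_n\}$ lie in $Z$, then $\{w_n\}$ converges weakly to a point of $Z$.
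\end{lemma}

Let $\bH$ be the Hilbert space of square-summable sequences $\xi=(\xi_n)_{n\in\mathbb Z}$ in $\cH$. Operators on $\cH$ act on sequences term by term. Put
\[
(S\xi)_n=\xi_{n-1},\qquad \Delta=\Id-S,\qquad P=2S-S^2=\Id-\Delta^2 .
\]
The Fourier transform $\hat\xi(\theta)=\sum_n\xi_n\mathrm e^{-\mathrm in\theta}$ takes values in the complexification of $\cH$ and turns $S$ into multiplication by $q=\mathrm e^{-\mathrm i\theta}$. With $s=1-\cos\theta\in[0,2]$, the symbol of $P$ satisfies
\begin{equation}\label{symbols}
P(q)=1+2sq,\qquad \rho:=|P(q)|=\sqrt{1+4s},\qquad R:=\re P(q)=1+2s-2s^2 .
\end{equation}
We identify a continuous real function of $s$ with the self-adjoint operator on $\bH$ that has this symbol. For example, $s=\frac12\Delta^*\Delta=\frac12(\Delta+\Delta^*)$.

\begin{definition}
$\cM$ is the convex set of functions $M(s)=1+\sum_j m_js/(1+t_js)$, where the sum is finite and $m_j,t_j\geq0$.
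\end{definition}

Part (i) of the next lemma is a case of the classical multiplier inequality \cite{ZF,WB}.

\begin{lemma}\label{mult}
\emph{(i)} Each $M\in\cM$ is a convolution with summable coefficients. If $\xi,\xi'\in\bH$ and the set $\{(\xi_n,\xi_n'):n\in\mathbb Z\}\cup\{(0,0)\}$ is monotone, then $\ip{\xi'}{M\xi}\geq0$.

\emph{(ii)} If $M\in\cM$ and $\sC$ is $1/c$-cocoercive with $\sC0=0$, then $\ip{S\sC\xi}{M\xi}\geq-\frac c2\ip{\xi}{sM\xi}$ for all $\xi\in\bH$.

\emph{(iii)} If $t_1\geq t_2\geq t_3\geq t_4\geq0$, then $\frac{(1+t_1s)(1+t_3s)}{(1+t_2s)(1+t_4s)}\in\cM$.
\end{lemma}

\begin{proof}
(i) For $t>0$, the Neumann series gives
\[
\frac1{1+ts}=\frac1{1+t}\sum_{j\geq0}\Big(\frac{t(S+S^*)}{2(1+t)}\Big)^j=\sum_{k\in\mathbb Z}\pi_kS^k,\qquad \pi_k=\pi_{-k}\geq0,\quad\sum_k\pi_k=1 .
\]
Hence $ts/(1+ts)=\sum_{k\geq1}\pi_k(\Id-S^k)^*(\Id-S^k)$. So $M-\Id$ is a combination of the operators $(\Id-S^k)^*(\Id-S^k)$ with nonnegative summable coefficients. By monotonicity, $\ip{\xi'}{\xi}\geq0$ and $\ip{(\Id-S^k)\xi'}{(\Id-S^k)\xi}\geq0$.

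(ii) The case $c=0$ is trivial. Otherwise let $G=\sC\xi$. Part (i) applies to the pair $(G,\xi-G/c)$, so
\[
\ip{SG}{M\xi}\geq\tfrac1c\ip{G}{MG}-\ip{G}{M\Delta^*\xi}\geq-\tfrac c4\ip{\Delta^*\xi}{M\Delta^*\xi}=-\tfrac c2\ip{\xi}{sM\xi}.
\]

(iii) The factor $1+t_3s$ is a convex combination of $1+t_2s$ and $1+t_4s$. Hence the function is a convex combination of the two functions $1+(t_1-t)s/(1+ts)$ with $t\in\{t_2,t_4\}$.
\end{proof}

The auxiliary sequence enters only through the following inequality.

\begin{lemma}\label{aux}
Let $\sB:\cH\to\cH$ be monotone and $\ell$-Lipschitz with $\sB0=0$. Let $a>0$, $b\geq0$, $D=1+a^2s^2$ and $f=1+bs/D$. Then, for $\xi\in\bH$ and $G=\sB\xi$,
\begin{equation}\label{auxineq}
\ip{G}{f\xi}+\frac{a\ell}2\ip{\xi}{sf\xi}-\frac a{2\ell}\ip{G}{sfG}\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
The left side is linear in $f$, so it suffices to treat $f=1$ and $f=s/D$. The first case follows from $\ip G\xi\geq0$ and $\|\Delta G\|\leq\ell\|\Delta\xi\|$. For the second, put $Y=\xi-\frac a\ell sG$ and $\zeta=D^{-1}Y\in\bH$. We use monotonicity along $\zeta$, the bound $\|\sB\zeta-G\|\leq\ell\|\zeta-\xi\|$ and Young's inequality to get
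\begin{align*}
0\leq\ip{\sB\zeta}{s\zeta}&\leq\ip{G}{s\zeta}+\frac\ell{2a}\|\zeta-\xi\|^2+\frac{a\ell}2\|s\zeta\|^2\\
&=\frac\ell{2a}\big(\ip\zeta{D\zeta}-2\ip\zeta Y+\|\xi\|^2\big)=\frac\ell{2a}\big(\|\xi\|^2-\ip{Y}{D^{-1}Y}\big).
\end{align*}
Since $1-1/D=a^2s^2/D$, the last expression equals the left side of (\ref{auxineq}) with $f=s/D$.
\end{proof}

\section{Main results and convergence theorems}

We first derive a convergence test and two obstructions that apply to all three algorithms. Throughout this section, \emph{we set $\lambda=\gamma$ for BSFRB and BSRFB}, and we write
\[
\ell=\gamma L,\qquad c=\gamma/\beta,\qquad\kappa=\gamma/\lambda .
\]

\subsection{A common form of the three algorithms}

Let $\sA=\gamma A_2$, $\sA'=(\gamma A_1)^{-1}$, $\sB=\gamma B$ and $\sC=\gamma C$. Define $w_n=(\xi_n,\eta_n)$, a sign $\epsilon$ and a map $F$ on sequences by
\[
\begin{array}{llll}
\text{BSFRB:}& w_n=(y_n,z_n-y_n),&\epsilon=1,&F\xi=P\sB\xi,\\
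\text{BSRFB:}& w_n=(y_n,z_n-y_n),&\epsilon=1,&F\xi=\sB P\xi,\\
\text{SFRDR:}& w_n=(x_n,\gamma u_n),&\epsilon=-1,&F\xi=P\sB\xi.
\end{array}
\]
Put $K=\Id+\epsilon\Delta$ and $K'=\Id-\epsilon\Delta$. Then $KK'=P$, and one of $K,K'$ equals $S$. Each algorithm is equivalent to the inclusions
\begin{equation}\label{common}
0\in\Delta\xi+\sA\xi+K\eta+F\xi+S\sC\xi,\qquad 0\in\kappa^{-1}\Delta\eta+\sA'\eta-K'\xi
\end{equation}
at the indices $n\geq1$. Indeed, in (\ref{alg1}) and (\ref{alg2}) we have
\[
\eta_n=z_{n-1}-x_n\in\gamma A_1x_n,\qquad x_n=\xi_{n-1}-\Delta\eta_n,\qquad 2x_n-z_{n-1}=\xi_{n-1}-(K\eta)_n,
\]
and in (\ref{alg3}) we have $\eta_n\in\gamma A_1y_n$ and $y_n=(K'\xi)_n-\kappa^{-1}\Delta\eta_n$.

For $a>0$ and $p\geq0$, define
\begin{equation}\label{h}
h(s)=h_{a,p}(s)=\frac1{2a}\Big(4+4p+\frac{a^2+p^2}{1+ps}\Big).
\end{equation}
Let $\cN_{a,p}$ be the convex hull of the following functions, where $b$ ranges over $[0,\infty)$:
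\[
1+ps\ \text{ and }\ \frac{1+bs+a^2s^2}{(1+4s)(1+ps)}\quad\text{if }F=P\sB;\qquad\qquad
\frac{1+bs+a^2s^2}{1+ps}\quad\text{if }F=\sB P .
\]

\begin{lemma}\label{forward}
If $\sB0=0$ and $M\in\cN_{a,p}$, then $\ip{F\xi}{M\xi}\geq-\ell\ip{\xi}{shM\xi}$ for all $\xi\in\bH$.
\end{lemma}

\begin{proof}
By linearity, we may assume that $M$ is one of the listed functions. Take $D$ and $f$ as in Lemma \ref{aux}, with $b=0$ if $M=1+ps$.

If $F=P\sB$, let $G=\sB\xi$ and subtract the left side of (\ref{auxineq}) from $\ip{F\xi}{M\xi}$. By Parseval's identity, the result is the mean over $\theta$ of
\[
\re\ip{(MP-f)\hat G}{\hat\xi}+\frac{asf}{2\ell}\|\hat G\|^2-\frac{\ell asf}2\|\hat\xi\|^2
\geq-\frac{\ell}{2asf}\big(|MP-f|^2+a^2s^2f^2\big)\|\hat\xi\|^2 .
\]
If $F=\sB P$, apply (\ref{auxineq}) to $P\xi$ and $G=\sB P\xi$. The same computation gives the lower bound
\[
-\frac{\ell}{2asf}\big(|M-fP|^2+a^2s^2f^2\rho^2\big)\|\hat\xi\|^2 .
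\]
Both bounds equal $-\frac{\ell M}{2as}(\rho^2r+D/r-2R)\|\hat\xi\|^2$, with $r=M/f$ and $r=M/(\rho^2f)$, respectively. For the listed functions, $r$ is either $1+ps$ or $D/(\rho^2(1+ps))$. In both cases,
\[
\rho^2r+\frac Dr-2R=(1+4s)(1+ps)+\frac{1+a^2s^2}{1+ps}-2R=2as^2h(s).\qedhere
\]
\end{proof}

For a positive function $v$ and $0<s\leq2$, define
\begin{equation}\label{j}
j_v(s)=\frac{v+\rho^2/v-2R}{4s^2}=1-\frac{(v-1)(1+4s-v)}{4s^2v}.
\end{equation}

\begin{lemma}\label{test}
Let $M_1\in\cM$, $M_2\in\cM\cap\cN_{a,p}$ and $v=(M_1/M_2)^{\epsilon}$. If
\begin{equation}\label{testineq}
\frac1\gamma>\frac1{2\beta}+\sup_{0<s\leq2}\Big(\frac{j_v(s)}\lambda+Lh_{a,p}(s)\Big),
\end{equation}
then the stepsizes are admissible. Moreover, $\sum_n\|w_{n+1}-w_n\|^2<\infty$ and $w_n\rightharpoonup(\bar x,\bar\eta)$, where $\bar\eta\in\gamma A_1\bar x$ and $-\bar\eta\in\gamma(A_2+B+C)\bar x$.
\end{lemma}

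\begin{proof}
The operator $\mathcal T(\xi,\eta)=((\sA+\sB+\sC)\xi+\eta)\times(\sA'\eta-\xi)$ on $\cH\times\cH$ is maximally monotone. Its zero set $Z$ is nonempty because (\ref{problem}) is solvable. Fix $w^*=(\xi^*,\eta^*)\in Z$. In Steps 1--3 we replace $w_n$ by $w_n-w^*$, and $\sA,\sA',\sB,\sC$ by
\[
\sA(\xi^*+\cdot)+\eta^*+(\sB+\sC)\xi^*,\quad\sA'(\eta^*+\cdot)-\xi^*,\quad\sB(\xi^*+\cdot)-\sB\xi^*,\quad\sC(\xi^*+\cdot)-\sC\xi^* .
\]
This preserves (\ref{common}), and all four graphs now contain $(0,0)$.

For $\tau\geq0$ and $g=(g^1,g^2)\in\bH^2$ with $g_n=0$ for $n\leq0$, consider the damped system
\begin{equation}\label{damped}
g^1\in\Delta\xi+\tau\xi+\sA\xi+K\eta+F\xi+S\sC\xi,\qquad g^2\in\kappa^{-1}\Delta\eta+\tau\eta+\sA'\eta-K'\xi .
\end{equation}
It has exactly one solution with $w_n=0$ for $n\leq0$. Indeed, since $K=S$ or $K'=S$, the term $w_n$ is computed from $g_n$, $w_{n-1}$ and $w_{n-2}$ by two successive resolvents.

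\emph{Step 1: an estimate for square-summable solutions.} Suppose that $w\in\bH^2$. Then the selections of $\sA\xi$ and $\sA'\eta$ in (\ref{damped}) belong to $\bH$. Take the inner product of the first inclusion with $M_2\xi$ and of the second with $M_1\eta$, and add. For the coupling terms, the symbols satisfy
\[
|M_2K-M_1\overline{K'}|^2=M_1M_2(v+\rho^2/v-2R)=4s^2M_1M_2\,j_v .
\]
Put $X=\sqrt{M_2}\|\hat\xi\|$ and $Y=\sqrt{M_1}\|\hat\eta\|$. Lemmas \ref{mult} and \ref{forward} and $M_1,M_2\geq1$ give
\[
\ip{g^1}{M_2\xi}+\ip{g^2}{M_1\eta}\geq\tau\|w\|^2+\frac1{2\pi}\int_{-\pi}^{\pi}s\Big[\big(1-\tfrac c2-\ell h\big)X^2-2\sqrt{j_v}\,XY+\kappa^{-1}Y^2\Big]d\theta .
\]
By (\ref{testineq}), $1-c/2-\ell h-\kappa j_v$ has a positive lower bound. The form in brackets has bounded coefficients, so it is uniformly positive definite. Hence there is $\delta>0$, independent of $\tau$ and $g$, such that
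\begin{equation}\label{apriori}
\delta\|\Delta w\|^2+\tau\|w\|^2\leq\ip{M_2g^1}{\xi}+\ip{M_1g^2}{\eta}.
\end{equation}

\emph{Step 2: for $\tau>0$, every solution is square-summable.} Call $\tau>0$ good if $w\in\bH^2$ for every $g$ as above. Pairing (\ref{damped}) at index $n$ with $w_n$ gives
\[
\tau\|w_n\|\leq\|g_n\|+\Gamma_0(\|w_n\|+\|w_{n-1}\|+\|w_{n-2}\|),
\]
where $\Gamma_0$ depends only on $\ell,c,\kappa$. Thus every $\tau>3\Gamma_0$ is good.

Let $\bar M$ be a common upper bound of $M_1$ and $M_2$. If $\tau$ is good, then (\ref{apriori}) gives $\|w\|\leq\bar M\|g\|/\tau$. Now let $|\tau'-\tau|<\tau/\bar M$, let $w$ be the solution for $(\tau',g)$, and let $\Pi_N$ set all terms of index greater than $N$ to zero. Up to index $N$, the sequence $w$ agrees with the solution for $(\tau,\Pi_N(g+(\tau-\tau')w))$. Therefore
\[
\|\Pi_Nw\|\leq\frac{\bar M}\tau\big(\|g\|+|\tau-\tau'|\,\|\Pi_Nw\|\big).
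\]
This bounds $\|\Pi_Nw\|$ independently of $N$, so $\tau'$ is good. Starting from a large $\tau$ and repeating this step finitely often, we reach any positive number.

\emph{Step 3: removing the damping.} Take the trajectory of the algorithm and redefine $w_n=0$ for $n\leq0$. It solves (\ref{damped}) with $\tau=0$ and some $g$ supported in $\{1,2\}$. Keep this $g$, and let $w=w^\tau$ be the solution for $\tau\in[0,1]$. Since $(t,z)\mapsto J_{tA}z$ is continuous for $t>0$, each $w_n^\tau$ is continuous in $\tau$. Below, $\Gamma$ denotes constants independent of $n$ and $\tau$, and $r_n=(\sum_{i=0}^2\|\Delta w_{n-i}\|^2)^{1/2}$.

For $n\geq3$, monotonicity gives
\begin{equation}\label{pair}
\begin{aligned}
\ip{\Delta\xi_n+\eta_n+\epsilon\Delta\eta_n+(F\xi)_n+\sC\xi_{n-1}}{\xi_n}&\leq0,\\
\ip{\kappa^{-1}\Delta\eta_n-\xi_n+\epsilon\Delta\xi_n}{\eta_n}&\leq0 .
\end{aligned}
\end{equation}
By Lipschitz continuity and $P=\Id-\Delta^2$,
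\begin{equation}\label{consistent}
\|(F\xi)_n+\sC\xi_{n-1}-(\sB+\sC)\xi_n\|\leq\Gamma r_n .
\end{equation}
Since $\ip{(\sB+\sC)\xi_n}{\xi_n}\geq0$, the first line of (\ref{pair}) bounds $\ip{\xi_n}{\eta_n}$ from above. The second line bounds it from below. Thus
\begin{equation}\label{cross}
|\ip{\xi_n}{\eta_n}|\leq\Gamma r_n\|w_n\| .
\end{equation}
If $F=P\sB$, let $G=\sB\xi$ and $W_n=-\ip{\Delta G_n}{\xi_n}$. Then
\[
\ip{(F\xi)_n}{\xi_n}\geq-\ip{\Delta^2G_n}{\xi_n}=W_n-W_{n-1}+\ip{\Delta G_{n-1}}{\Delta\xi_n}.
\]
If $F=\sB P$, let $G=\sB P\xi$ and $W_n=\ip{G_n}{\Delta\xi_n}$. Then
\[
\ip{(F\xi)_n}{\xi_n}\geq\ip{G_n}{\Delta^2\xi_n}=W_n-W_{n-1}-\ip{\Delta G_n}{\Delta\xi_{n-1}}.
\]
Cocoercivity gives $\ip{\sC\xi_{n-1}}{\xi_n}\geq-\frac c4\|\Delta\xi_n\|^2$. Set
\[
\|w_n\|_\kappa^2=\|\xi_n\|^2+\kappa^{-1}\|\eta_n\|^2,\qquad V_n=\|w_n\|_\kappa^2+2\epsilon\ip{\xi_n}{\eta_n}+2W_n .
\]
Adding the two lines of (\ref{pair}) gives the first inequality below, and (\ref{cross}) gives the second:
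\begin{equation}\label{energy}
V_n\leq V_{n-1}+\Gamma r_n^2,\qquad\big|V_n-\|w_n\|_\kappa^2\big|\leq\Gamma r_n(\|w_n\|+r_n)\qquad(n\geq3).
\end{equation}
The terms $w_1^\tau,w_2^\tau$ are bounded uniformly in $\tau$. Summation and Young's inequality therefore yield
\begin{equation}\label{sup}
\sup_n\|w_n^\tau\|\leq\Gamma(1+\|\Delta w^\tau\|).
\end{equation}
The sequences $M_2g^1$ and $M_1g^2$ are absolutely summable by Lemma \ref{mult}(i). For $\tau>0$, Step 2, (\ref{apriori}) and (\ref{sup}) thus give $\delta\|\Delta w^\tau\|^2\leq\Gamma(1+\|\Delta w^\tau\|)$. So $\|\Delta w^\tau\|$ is bounded for $\tau\in(0,1]$, and Fatou's lemma gives $\|\Delta w^0\|<\infty$.

\emph{Step 4: convergence.} Take $\tau=0$. By (\ref{sup}), the trajectory is bounded. Since $\sum r_n^2<\infty$, (\ref{energy}) shows that $V_n$ and $\|w_n\|_\kappa$ converge. In the original variables, $\|w_n-w^*\|_\kappa$ converges for every $w^*\in Z$. By (\ref{common}) and (\ref{consistent}), $\mathcal Tw_n$ contains an element of norm at most $\Gamma r_n\to0$. Hence all weak sequential cluster points lie in $Z$, and Lemma \ref{opial} gives $w_n\rightharpoonup(\bar x,\bar\eta)\in Z$. Finally, the identities after (\ref{common}) show that $x_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar x$.
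\end{proof}

\begin{remark}
Take $M_2=1$, $p=0$ and $a=2$, so that $h=2$. Then $M_1=1+s$ recovers the condition of \cite{CT} for BSFRB, and $M_1=1$ recovers the condition of \cite{MBG} for SFRDR.
\end{remark}

We now turn to the obstructions.

\begin{lemma}\label{necessary}
For each of the three algorithms, admissible stepsizes satisfy both
\begin{align}
\frac1\gamma&>\frac1{2\beta}+\Phi(\lambda,L),\label{nec1}\\
\frac1\gamma&>\frac1{2\beta}+\frac3{4\lambda}+\frac{3L}2+\frac{\gamma L^2}{400}.\label{nec2}
\end{align}
\end{lemma}

\begin{proof}
We regard $\mathbb C$ as a real Hilbert space and complex numbers as multiplication operators. Let $q=\mathrm e^{-\mathrm i\theta}\neq1$. Choose $b,c',\omega\in\mathbb C$ with $|c'-\frac c2|\leq\frac c2$ and $|\omega-\frac1{2s}|\leq\frac1{2s}$. Then $\sC=c'$ is $1/c$-cocoercive. Put $\sA'=\kappa^{-1}(\omega^{-1}-1+q)$ if $\omega\neq0$, and $\sA'=N_{\{0\}}$ if $\omega=0$. This operator is maximally monotone, since $\re\omega^{-1}\geq s$ in the first case. The sequences
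\[
\xi_n=\xi_0q^{-n},\qquad\eta_n=\kappa\omega K'(q)\xi_n\qquad(\xi_0\neq0)
\]
satisfy the second inclusion of (\ref{common}). If $F\xi=bP(q)\xi$, they also satisfy the first one with
\begin{equation}\label{alpha}
\sA=\alpha:=-(1-q)-(\kappa\omega+b)P(q)-c'q .
\end{equation}
This operator is maximally monotone when $\re\alpha\geq0$. In all the examples below, $0$ solves (\ref{problem}) and $\{\xi_n\}$ does not converge.

\emph{Suppose that \emph{(\ref{nec1})} fails.} The maximum in (\ref{Phi}) is attained at some $s\in(0,2)$. Choose the corresponding $\theta\in(0,\pi)$, and take
\[
\sB=b=-\mathrm i\ell,\qquad c'=\tfrac c2(1-\bar q),\qquad\omega=\frac{1-\overline{P(q)}/\rho}{2s}.
\]
From $4s=\rho^2-1$ we get $\rho-R=2s^2(1-4/(1+\rho)^2)$. Therefore
\[
\re\alpha=-s+\kappa\frac{\rho-R}{2s}+2\ell s\sin\theta+\frac{cs}2=s\Big(\gamma\varphi(s)+\frac c2-1\Big)\geq0 .
\]

\emph{Suppose that \emph{(\ref{nec2})} fails.} This means that $E:=2-c-\frac32\kappa-3\ell\leq\ell^2/200$. If $E\leq0$, take $q=-1$, $\sB=b=\ell$, $c'=c$ and $\omega=1/2$. Then $\alpha=-E\geq0$.

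It remains to treat $0<E\leq\ell^2/200$, where we use a nonlinear operator on $\mathbb C^2$. Here $\ell<2/3$. Set
\[
m=\lceil60/\ell\rceil\geq91,\qquad\mu=\frac5{m^2},\qquad k=\ell-\mu>0,\qquad\phi=\frac\pi{2m-1},\qquad\zeta=-\mathrm e^{\mathrm i\phi}.
\]
Then $m\leq61/\ell$, $2\phi^2\leq\mu$ and $\zeta^{2m}=\zeta$. For an integer $j\geq1$, the map $\chi_j(r\mathrm e^{\mathrm i\theta})=r\mathrm e^{\mathrm ij\theta}$ is $j$-Lipschitz on $\mathbb C$, because $|\sin jx|\leq j|\sin x|$. Define
\[
\sB(t,u)=\Big(\mu t-\frac{\sqrt{\mu k}}2\chi_2(u),\ \ ku+\frac{\sqrt{\mu k}}m\chi_m(t)\Big).
\]
Consider two points whose coordinates differ by $d_1$ and $d_2$ in modulus. The inner product in the definition of monotonicity is at least $(\sqrt\mu\,d_1-\sqrt k\,d_2)^2\geq0$. The coordinates of their images differ by at most $\sqrt\mu$ and $\sqrt k$ times $\sqrt\mu\,d_1+\sqrt k\,d_2$, respectively. Hence $\sB$ is monotone and Lipschitz with constant $\mu+k=\ell$.

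Let $\Omega_n=(\frac14\sqrt{k/\mu}\,\zeta^{2n},\zeta^n)$. Using $\zeta^{2m}=\zeta$, we find
\[
\sB\Omega_n=\operatorname{diag}(b_1,b_2)\,\Omega_n,\qquad b_1=-\mu,\qquad b_2=k\Big(1+\frac1{4m}\Big).
\]
If $F=P\sB$, take $\xi=\Omega$. If $F=\sB P$, obtain $\xi$ by dividing the coordinates of $\Omega$ by $P(\zeta^{-2})$ and $P(\zeta^{-1})$, so that $P\xi=\Omega$. In both cases $F\xi=\operatorname{diag}(b_1,b_2)P\xi$. We define the other operators coordinatewise by the construction above, and check the sign of $\re\alpha$.

In the first coordinate, $q=\zeta^{-2}$, and we take $\omega=c'=0$. Then $s=1-\cos2\phi\leq\mu<1$ and $R\geq1$, so $\re\alpha=-s+\mu R\geq0$.

In the second coordinate, $q=\zeta^{-1}$, and we take $\omega=1/(1-q)$ and $c'=c$. Then $s=2-d$ with $d=1-\cos\phi\leq\mu/4$, and $\re(\omega P(q))=\frac12-s$. Hence
\begin{align*}
\re\alpha&=-(2-d)+\kappa(\tfrac32-d)+b_2(3-6d+2d^2)+c(1-d)\\
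&\geq-E+3(b_2-\ell)-d(\kappa+c+6b_2-1).
\end{align*}
Since $\kappa+c<2-3\ell$ and $b_2\leq1.01\ell$, the last bracket is less than $4$. Also, $3(b_2-\ell)\geq\frac{3\ell}{4m}-4\mu$. Therefore
\[
\re\alpha\geq-E+\frac{3\ell}{4m}-\frac{25}{m^2}\geq-E+\frac\ell{3m}\geq-E+\frac{\ell^2}{183}>0 .\qedhere
\]
\end{proof}

\subsection{The BSFRB and BSRFB splitting algorithms}

The next lemma covers all three algorithms; the SFRDR case is used in the next subsection.

\begin{lemma}\label{second}
Let $\lambda L\leq1/6$. Then the hypotheses of Lemma \ref{test} can be satisfied whenever
\begin{equation}\label{secondineq}
\frac1\gamma>\frac1{2\beta}+\frac3{4\lambda}+\frac{3L}2+\frac{5\lambda L^2}{9(1+\lambda L)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\frac{9(1+\lambda L)}{10\lambda L}>6$, $p=\frac{\nu-1}2>\frac52$ and $a=3p+2$. Choose the multipliers as follows:
\[
\begin{array}{c|c|c}
&M_1&M_2\\ \hline
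\text{BSFRB}&\rule{0pt}{20pt}\dfrac{(1+a^2s/4)(1+5s/2)}{(1+ps)(1+s/2)}&\dfrac{1+a^2s/4}{1+ps}\\[10pt]
\text{BSRFB}&\dfrac{(1+2a^2s)(1+5s/2)}{1+ps}&\dfrac{(1+2a^2s)(1+s/2)}{1+ps}\\[10pt]
\text{SFRDR}&\dfrac{(1+ps)(1+s/2)}{1+5s/2}&1+ps
\end{array}
\]
All of them lie in $\cM$ by Lemma \ref{mult}(iii), since $a^2/4\geq p\geq5/2$. Moreover, $M_2\in\cN_{a,p}$, with $b=4+a^2/4$ in the first row and $b=2a^2+1/2$ in the second. In every row, $v=(1+5s/2)/(1+s/2)$, and (\ref{j}) gives
\[
j_v(s)=1-\frac{1/4}{1+s/2}-\frac{3/4}{1+5s/2},\qquad j_v(0)=0,\qquad j_v(2)=\frac34 .
\]
In the variable $X=1/(1+ps)$, the function $h$ is affine, and $\frac1{1+ts}=\frac{pX}{t+(p-t)X}$ is concave for $0<t\leq p$. So $j_v/\lambda+Lh$ is convex in $X$, and its maximum is attained at $s=0$ or $s=2$. From (\ref{h}),
\[
h(2)=\frac32+\frac1{2\nu},\qquad h(0)=\frac{5\nu}6+\frac{13}{18}+\frac{16}{9(3\nu+1)} .
\]
Consequently,
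\[
h(0)-h(2)\leq\frac{5\nu}6-\frac79+\frac5{54\nu}\leq\frac{5\nu}6-\frac34=\frac3{4\lambda L}.
\]
The maximum is therefore $\frac3{4\lambda}+Lh(2)$, and (\ref{testineq}) becomes (\ref{secondineq}).
\end{proof}

\begin{theorem}\label{thm1}
Suppose that problem \emph{(\ref{problem})} has a solution and that $\gamma>0$ satisfies
\begin{equation}\label{main1}
\frac{2\gamma}\beta+6\gamma L+\frac{20(\gamma L)^2}{9(1+\gamma L)}<1 .
\end{equation}
Let $z_0,y_0,y_{-1}\in\cH$, and let the sequences be generated by \emph{(\ref{alg1})} or by \emph{(\ref{alg2})}. Then:\\
\emph{(i)} $z_n\rightharpoonup\bar z$ for some $\bar z\in\cH$, and $\sum_n\|z_{n+1}-z_n\|^2<\infty$.\\
\emph{(ii)} $x_n\rightharpoonup\bar x$ and $y_n\rightharpoonup\bar x$, where $\bar x=J_{\gamma A_1}\bar z$ solves \emph{(\ref{problem})}.\\
Conversely, $\gamma$ is not admissible for either algorithm if
\begin{equation}\label{main1b}
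\frac{2\gamma}\beta+6\gamma L+\frac{(\gamma L)^2}{100}\geq1 .
\end{equation}
\end{theorem}

\begin{proof}
Condition (\ref{main1}) implies $\gamma L<1/6$, and it is (\ref{secondineq}) with $\lambda=\gamma$. Lemmas \ref{second} and \ref{test} give (i) and (ii), because $z_n=\xi_n+\eta_n$ and $\bar z=\bar x+\bar\eta\in\bar x+\gamma A_1\bar x$. Condition (\ref{main1b}) is the negation of (\ref{nec2}) with $\lambda=\gamma$.
\end{proof}

\begin{remark}
Every $\gamma\leq(2/\beta+6.31L)^{-1}$ satisfies (\ref{main1}), since then $\frac{20\gamma L}{9(1+\gamma L)}<0.31$. On the other hand, the supremum of the admissible stepsizes is strictly smaller than $(2/\beta+6L)^{-1}$, for all $L>0$ and all $\beta$. For $C=0$, Theorem \ref{thm1} replaces the bounds $1/8$ and $1/22$ on $\gamma L$ in \cite{RT} by the common bound $0.1586\ldots$, and it shows that the optimal constant is below $1/6$.
\end{remark}

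\subsection{The SFRDR splitting algorithm}

For the third algorithm, Lemma \ref{test} can be matched exactly with the obstruction (\ref{nec1}).

\begin{theorem}\label{thm2}
Consider the algorithm \emph{(\ref{alg3})} with $\gamma,\lambda>0$.\\
\emph{(i)} If $\lambda L\geq1/3$, then the stepsizes are admissible if and only if
\begin{equation}\label{main2}
\frac1\gamma>\frac1{2\beta}+\Phi(\lambda,L).
\end{equation}
\emph{(ii)} If $\lambda L<1/3$, they are admissible when $\frac1\gamma>\frac1{2\beta}+\frac3{4\lambda}+\frac{41}{24}L$. If $\lambda L\leq1/6$, condition \emph{(\ref{secondineq})} suffices.
\end{theorem}

\begin{proof}
(i) Necessity is (\ref{nec1}). For sufficiency, we take $M_1=1$ and construct $a$, $p$ and $v=M_2\in\cM\cap\cN_{a,p}$ such that $j_v/\lambda+Lh\leq\Phi(\lambda,L)$ on $(0,2]$. Lemma \ref{test} then applies.

\emph{Step 1: the parameters.} The function $\varphi$ is strictly concave, with
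\[
\varphi'(s)=\frac{16}{\lambda\rho(1+\rho)^3}-\frac{2L(s-1)}{\sqrt{s(2-s)}},\qquad\varphi'(1)>0 .
\]
At $s=1.238$ we have $\rho>2.439$, $R>0.4107$ and $\sqrt{s(2-s)}<0.972$. At this point, therefore, $\rho R>1$ and $\lambda\varphi'<0.162-0.489\lambda L<0$. So the maximizer $s_*$ lies in $(1,1.238)$. The product $\rho R$ decreases on $[1,1.238]$, since its derivative is $(2-4s)\rho+2R/\rho<0$. Hence
\[
\varrho:=\rho(s_*),\quad T:=1/R(s_*)\qquad\text{satisfy}\qquad 1<T<\varrho<2.45 .
\]
Put $\sigma=\sqrt{s_*(2-s_*)}$, and define positive numbers $p,e,\omega,a$ by
\begin{equation}\label{param}
1+ps_*=T,\qquad1+es_*=\varrho,\qquad1+\omega s_*=\varrho T,\qquad1+a^2s_*^2=\varrho^2T^2 .
\end{equation}
Since $1+4s_*=\varrho^2$, we have $p<e<\omega<4$. By (\ref{symbols}),
\begin{equation}\label{param2}
p=2(s_*-1)T,\qquad a=2\sigma T,\qquad a^2+p^2=4T^2,\qquad e=\frac4{1+\varrho},\qquad4-e=\varrho e .
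\end{equation}

\emph{Step 2: the bound holds for $v_0=1+es$.} We have $j_{v_0}=1-\frac{e(4-e)}{4(1+es)}$. From (\ref{h}), (\ref{param}) and (\ref{param2}),
\begin{align*}
j_{v_0}(s)&=1-\frac4{(1+\varrho)^2}+\frac{16}{\varrho(1+\varrho)^3}\,(s-s_*)\frac{1+es_*}{1+es},\\
h(s)&=2\sigma-\frac{2(s_*-1)}\sigma\,(s-s_*)\frac{1+ps_*}{1+ps}.
\end{align*}
Using $\varphi'(s_*)=0$, we obtain
\begin{equation}\label{tangent}
\frac{j_{v_0}(s)}\lambda+Lh(s)=\Phi(\lambda,L)-\frac{2L(s_*-1)}\sigma\cdot\frac{(e-p)(s-s_*)^2}{(1+es)(1+ps)}\leq\Phi(\lambda,L).
\end{equation}
However, $v_0\notin\cN_{a,p}$. It remains to find $v\in\cM\cap\cN_{a,p}$ with $j_v\leq j_{v_0}$.

\emph{Step 3: the number $k=(a^2-4p)/\omega$ satisfies $k\geq\varrho e$.} Since $\varrho T-1\geq(\varrho-1)T$,
\[
ks_*=\varrho T+1-\frac{(\varrho^2-1)(T-1)}{\varrho T-1}\geq\varrho T+\frac{\varrho+1}T-\varrho .
\]
As $\varrho es_*=\varrho^2-\varrho$, it suffices to show that $\varrho T+(\varrho+1)/T\geq\varrho^2$.

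If $s_*\leq7/6$, then $\varrho^2\leq17/3$ and $\varrho<2.4$, so $\varrho(\varrho^2-4)\leq4$. This gives
\[
\varrho T+\frac{\varrho+1}T\geq2\sqrt{\varrho(\varrho+1)}\geq\varrho^2 .
\]
If $s_*>7/6$, then $T>18/11>8/5$. The left side increases in $T$ for $T\geq8/5$, so it is at least $2.225\varrho+0.625$. This exceeds $\varrho^2$, because $\varrho<2.45$.

\emph{Step 4: the multiplier.} Since $p<e\leq k/\varrho$, there is $\vartheta\in[0,1]$ with $\vartheta p+(1-\vartheta)k/\varrho=e$. Define
\[
v(s)=1+s\psi(s),\qquad\psi(s)=\vartheta p+(1-\vartheta)k\,\frac{1+\omega s}{(1+4s)(1+ps)} .
\]
Because $p<\omega<4$, the last fraction is a convex combination of $1/(1+4s)$ and $1/(1+ps)$. Hence $v\in\cM$ and $\psi$ is nonincreasing. Because $4p+k\omega=a^2$,
\[
v=\vartheta(1+ps)+(1-\vartheta)\frac{1+(4+p+k)s+a^2s^2}{(1+4s)(1+ps)}\in\cN_{a,p}.
\]
By (\ref{param}), $\psi(s_*)=e$, and the polynomial $(1+es)(1+\omega s)-(1+4s)(1+ps)$ vanishes at $0$ and at $s_*$. Together with $4-e=\varrho e$, this gives
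\[
(1+es)\psi(s)-(4-e)=(s-s_*)\Big(\vartheta pe+(1-\vartheta)k\frac{(e\omega-4p)s}{(1+4s)(1+ps)}\Big).
\]
The large bracket is nonnegative, since $s_*^2(e\omega-4p)=(\varrho-1)(\varrho-T)>0$. Therefore
\[
e\leq\psi(s)\leq\frac{4-e}{1+es}\quad(s\leq s_*),\qquad\quad\frac{4-e}{1+es}\leq\psi(s)\leq e\quad(s\geq s_*).
\]
In other words, $v(s)$ always lies between $v_0(s)$ and $\rho^2/v_0(s)$. The convex function $t\mapsto t+\rho^2/t$ takes equal values at these two points. Hence $j_v\leq j_{v_0}$ by (\ref{j}), and (\ref{tangent}) completes the proof of (i).

(ii) Apply Lemma \ref{test} with $M_1=1$, $M_2=1+s$, $p=1$ and $a=4$. Then
\[
\frac{j_v(s)}\lambda+Lh(s)=\frac1\lambda+L-\Big(\frac3{4\lambda}-\frac{17L}8\Big)\frac1{1+s}.
\]
For $\lambda L<1/3$ this increases in $s$, and its value at $s=2$ is $\frac3{4\lambda}+\frac{41}{24}L$. The last assertion follows from Lemmas \ref{second} and \ref{test}.
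\end{proof}

\begin{remark}
The bound in (ii) is optimal up to a factor $1.04$. Indeed, let $t=\lambda L$. For $t\leq1/5$, we have $\frac34+\frac{41}{24}t\leq1.04(\frac34+\frac32t)$, and we compare with (\ref{nec2}). For $t\geq1/5$, we have $\frac34+\frac{41}{24}t\leq1.04(0.673+1.89t)\leq1.04\,\lambda\varphi(\frac{21}{16})$, and we compare with (\ref{nec1}).
\end{remark}

\section{Applications}

Let $\mathcal A_1,\dots,\mathcal A_m$ be maximally monotone operators on a real Hilbert space $H$. Let $\mathcal B:H\to H$ be monotone and $L$-Lipschitz, and let $\mathcal C:H\to H$ be $\beta$-cocoercive. Assume that the problem
\begin{equation}\label{msum}
\textrm{find}\quad x\in H\quad\textrm{such that}\quad0\in\sum_{i=1}^m\mathcal A_ix+\mathcal Bx+\mathcal Cx
\end{equation}
has a solution. We use the product-space formulation of \cite[Section 4]{CT}. Fix weights $\omega_i>0$ with sum $1$, and give $\cH=H^m$ the inner product $\sum_i\omega_i\ip{x^i}{y^i}$. Let $V$ be the diagonal of $\cH$, let $A=\omega_1^{-1}\mathcal A_1\times\dots\times\omega_m^{-1}\mathcal A_m$, and let $B$ and $C$ act as $\mathcal B$ and $\mathcal C$ in each coordinate.

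\begin{theorem}\label{thm3}
Consider either of the following iterations:\\
\emph{(i)} \emph{(\ref{alg1})} or \emph{(\ref{alg2})} with $(A_1,A_2)=(N_V,A)$, where $\gamma$ satisfies \emph{(\ref{main1})};\\
\emph{(ii)} \emph{(\ref{alg3})} with $(A_1,A_2)=(A,N_V)$, where $\gamma$ and $\lambda$ satisfy one of the conditions of Theorem \ref{thm2}.\\
Then $x_n\rightharpoonup(\bar x,\dots,\bar x)$, where $\bar x$ solves \emph{(\ref{msum})}.
\end{theorem}

\begin{proof}
The operators $A$ and $N_V$ are maximally monotone, and $B$ and $C$ have the constants $L$ and $\beta$. Since $V^\perp=\{(y^i):\sum_i\omega_iy^i=0\}$, the zeros of $A+N_V+B+C$ are exactly the points $(x,\dots,x)$ for which $x$ solves (\ref{msum}). Apply Theorems \ref{thm1} and \ref{thm2}.
\end{proof}

The projection onto a Minkowski sum in \cite[Section 5]{CT} is an instance of (\ref{msum}) with $L=\beta=1$. All three values of $\lambda$ used there fall under Theorem \ref{thm2}(i). Table \ref{table2} evaluates the stepsize bounds for these constants.

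\begin{table}[h]
\centering
\caption{Guaranteed upper bounds on $\gamma$ for $L=\beta=1$, rounded to three decimals.}\label{table2}
\begin{tabular}{c|c|c|c|c}
\hline
 & BSFRB & SFRDR, $\lambda=0.5$ & SFRDR, $\lambda=2$ & SFRDR, $\lambda=5$\\
\hline
\cite{CT} & $0.100$ & $0.200$ & $0.286$ & $0.313$\\
\cite{MBG} & -- & $0.222$ & $0.333$ & $0.370$\\
Theorem \ref{thm3} & $0.121$ & $0.265$ & $0.356$ & $0.381$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

We enlarged the stepsize ranges of all three algorithms of \cite{CT} under the original assumptions. For SFRDR with $\lambda L\geq1/3$, the new range is exact. For BSFRB and BSRFB, the linear part $2\gamma/\beta+6\gamma L$ of the condition is exact, and a nonlinear example shows that a correction of order $(\gamma L)^2$ is necessary. We have not determined the best coefficient of this correction, which lies between $1/100$ and $20/9$. The exact range of SFRDR for $\lambda L<1/3$ also remains open; by (\ref{nec2}), condition (\ref{main2}) is no longer sufficient when $\lambda L$ is small.

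\end{document}
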